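\documentclass[11pt]{article}

\usepackage{fullpage,times}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\secref}[1]{Sec.~\ref{#1}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}

\title{One Rescaling Shows That Gradient Methods\\ Never Overfit On Separable Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

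\begin{document}

\maketitle

\begin{abstract}
Shamir proved that gradient flow, gradient descent and stochastic gradient descent, run for time $T$ on $m$ examples separable with margin $\gamma$, have generalization error $\tilde{\Ocal}(1/\gamma^2T+1/\gamma^2m)$, however large $T$ is. We give a short, self-contained proof that covers all three methods. Multiplying a predictor by $\theta\leq 1$ preserves its predictions and raises its exponential loss on each example to the power $\theta$. One choice of $\theta$ therefore turns the elementary norm and risk bounds at a time $T>m$ into the same bounds at time $m$. The proof needs no analysis of margin violations and quotes no generalization or convergence theorem. The resulting bounds have explicit constants, and contain no factor that diverges with $T$. We also give a short proof of the accompanying lower bound.
\end{abstract}

\section{Introduction}

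Linear classification of separable data is the basic example of \emph{implicit bias}, the tendency of an unregularized learning algorithm to select predictors that generalize. With an exponentially-tailed loss, the iterates of gradient descent diverge, while their direction tends to the max-margin separator \citep{soudry2018,ji2018}. This convergence is only logarithmic in the number of iterations, so it says little about runs of moderate length.

\citet{shamir2021} obtained a guarantee for runs of every length. For a sample of size $m$ from a distribution with margin $\gamma$, the misclassification probability after time $T$ is
\begin{equation}\label{eq:rate}
\tilde{\Ocal}\left(\frac{1}{\gamma^2T}+\frac{1}{\gamma^2m}\right).
\end{equation}
The result has three parts (Theorems 3, 6 and 8 of the arXiv version). For gradient flow on the exponential loss, it holds with probability $1-\delta$ for all $T$ simultaneously, and the hidden factors are polylogarithmic in $\gamma^2m$ and $1/\delta$ only. For gradient descent on the logistic loss, the statement also allows powers of $\log T$. For stochastic gradient descent (SGD), it holds in expectation, up to logarithms of $T$, $m$ and $1/\gamma$.

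Shamir's proof goes through the distribution of margins on the sample. For each method, a norm bound and a risk bound are converted to a family of bounds on margin violations. These are fed into a margin-based generalization theorem \citep{mcallester2003}, and a parameter is then tuned separately in two regimes of $T$. The discrete methods need three more results from the literature: a convergence rate for each, and a norm bound for SGD.

The simplest later argument that we know of is due to \citet{schliserman2023}. They skip the margins, and insert a norm bound and a risk bound into the local Rademacher theorem of \citet{srebro2010} for smooth losses. This controls the test \emph{loss}, as does their earlier stability analysis \citep{schliserman2022}. However, for exponential tails both bounds contain a term $\log^2(T)/\gamma^2m$. They eventually become vacuous, and so do not recover the time-uniform statement above.

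In this paper, we prove all three parts of \eqref{eq:rate} from first principles. The main step is the following inequality, which holds with probability $1-\delta$ for all vectors $\bw$ and all $\theta\in(0,1]$:
\[
\err(\bw)~\leq~14\,\hat{L}(\bw)^{\theta}+\frac{2\theta^2\norm{\bw}^2+4\log(1/\delta)}{m}~.
\]
Here $\err$ is the misclassification probability and $\hat{L}$ is the empirical risk. At time $T$, each method has norm about $\log(\gamma^2T)/\gamma$ and empirical risk about $1/\gamma^2T$. The effect of $\theta$ on both quantities is to replace $\gamma^2T$ by $(\gamma^2T)^\theta$. Thus, when $T>m$, we solve $(\gamma^2T)^\theta=\gamma^2m$ and get the bound we would have had by stopping at time $m$. This replaces the margin analysis and the two-regime tuning. It also removes the $\log T$ factors from the statements for gradient descent and SGD.

Most of the ingredients are known. The comparison vector of logarithmic norm is from \citet{ji2018}. Keeping the distance term in the gradient descent inequality, so that it bounds the norm along with the risk, is an idea emphasized by \citet{telgarsky2022}. Our Lemmas~\ref{lem:flow} and~\ref{lem:discrete} are variants of estimates in these papers and in \citet{schliserman2023}. The Gaussian perturbation in \lemref{lem:key} is the PAC-Bayesian device of \citet{langford2002} and \citet{mcallester2003}, used with an exponential moment of the kind in \citet{catoni2007}. Our contribution is to bound the perturbed training error directly by a power of the empirical risk, and to observe that this power removes the dependence on $T$. We do not reprove Shamir's margin-violation bounds, which apply to general losses and have their own interest.

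After fixing notation in \secref{sec:preliminaries}, we give the whole argument for gradient flow in \secref{sec:flow}. One more lemma extends it to both discrete methods in \secref{sec:gdsgd}. \secref{sec:tightness}, which the upper bounds do not use, shortens the proof of Shamir's lower bound.

\section{Preliminaries}\label{sec:preliminaries}

Norms are Euclidean and logarithms are natural. We multiply each instance by its label in $\{-1,+1\}$, so an example is a single vector $\bx\in\reals^d$. The sample $\bx_1,\ldots,\bx_m$ is drawn i.i.d.\ from a distribution $\Dcal$, on which we make the following standing assumption.

\begin{assumption}\label{assump:separable}
For some unit vector $\bw^*$ and some $\gamma\in(0,1]$, an example $\bx\sim\Dcal$ almost surely satisfies $\norm{\bx}\leq1$ and $\bx^\top\bw^*\geq\gamma$.
\end{assumption}

The generalization error (with ties counted as mistakes) and the empirical risk are
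\[
\err(\bw):=\Pr_{\bx\sim\Dcal}(\bx^\top\bw\leq0)~,\qquad
\hat{L}(\bw):=\frac1m\sum_{i=1}^m\ell(\bx_i^\top\bw)~,
\]
where $\ell$ is the exponential loss $e^{-z}$ or the logistic loss $\log(1+e^{-z})$. Both are convex and satisfy
\begin{equation}\label{eq:loss}
\tfrac12\min\{1,e^{-z}\}~\leq~\ell(z)~\leq~e^{-z}~.
\end{equation}
For the logistic loss, this follows from $\frac{s}{1+s}\leq\log(1+s)\leq s$ with $s=e^{-z}$. Since $|\ell'(z)|=\frac{s}{1+s}\leq1$, the logistic loss also satisfies $(\ell')^2\leq\ell$, and $\ell''(z)=\frac{s}{(1+s)^2}\leq\frac14$.

Given a running time $T$, we write
\[
n:=\min\{T,m\}~,\qquad\text{and}\qquad R_t:=\frac{2+\log(\gamma^2t)}{\gamma}\quad\text{for }t>1/\gamma^2~.
\]
If $\gamma^2n\leq1$, then $1/\gamma^2T+1/\gamma^2m\geq1$ and \eqref{eq:rate} is trivial. In the upper bounds we therefore consider only $\gamma^2n>1$. We will compare the iterates with the vector $\bu:=\frac{\log(\gamma^2T)}{\gamma}\bw^*$. By Assumption~\ref{assump:separable} and \eqref{eq:loss},
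\begin{equation}\label{eq:u}
\ell(\bx_i^\top\bu)\leq\frac{1}{\gamma^2T}\quad\text{for all }i~,\qquad\text{and}\qquad \norm{\bu}^2+\frac{2}{\gamma^2}\leq R_T^2~.
\end{equation}

\section{Gradient Flow}\label{sec:flow}

Gradient flow is the solution of $\frac{d}{dt}\bw(t)=-\nabla\hat{L}(\bw(t))$ with $\bw(0)=\mathbf{0}$.

\begin{theorem}\label{thm:flow}
Let $\ell$ be the exponential or the logistic loss, and let $\delta\in(0,1)$. With probability at least $1-\delta$ over the sample, simultaneously for all $T$ with $\gamma^2n>1$,
\begin{equation}\label{eq:main}
\err(\bw(T))~\leq~\frac{22\,\big(2+\log(\gamma^2n)\big)^2}{\gamma^2n}+\frac{4\log(1/\delta)}{m}~.
\end{equation}
\end{theorem}

Since $n\leq m$ and $1/n\leq1/T+1/m$, this is \eqref{eq:rate} with logarithmic factors in $\gamma^2m$ and $1/\delta$ only. The proof uses two lemmas. The first makes no reference to the algorithm.

\begin{lemma}\label{lem:key}
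There is a positive function $Z$ of the sample, with $\E[Z]\leq1$, such that for all $\bw\in\reals^d$ and all $\theta\in(0,1]$,
\[
\err(\bw)~\leq~14\,\hat{L}(\bw)^\theta+\frac{2\theta^2\norm{\bw}^2+4\log Z}{m}~.
\]
\end{lemma}
\begin{proof}
Let $N(\bv)$ be the number of indices $i$ with $\bx_i^\top\bv\leq0$, and let $\bg$ be an independent standard Gaussian vector in $\reals^d$. Define
\[
F(\bv):=\frac{m}{2}\,\err(\bv)-N(\bv)~,\qquad Z:=\E_{\bg}\big[e^{F(\bg)}\big]~.
\]
For fixed $\bv$, the count $N(\bv)$ is binomial with parameters $m$ and $p=\err(\bv)$. Hence $\E[e^{-N(\bv)}]=(1-p+p/e)^m\leq e^{-mp/2}$, and $\E[Z]\leq1$ by Fubini's theorem.

Now fix the sample. Shifting the Gaussian integral by $\theta\bw$ and applying Jensen's inequality,
\begin{equation}\label{eq:shift}
\log Z~=~\log\E_{\bg}\Big[e^{F(\theta\bw+\bg)-\theta\bw^\top\bg-\theta^2\norm{\bw}^2/2}\Big]
~\geq~\E_{\bg}[F(\theta\bw+\bg)]-\frac{\theta^2\norm{\bw}^2}{2}~.
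\end{equation}
We bound the two terms of $F$. By the symmetry of $\bg$, a point misclassified by $\bw$ is misclassified by $\theta\bw+\bg$ with probability at least $\frac12$. Thus $\E_{\bg}[\err(\theta\bw+\bg)]\geq\frac12\err(\bw)$. Next, $\E_{\bg}[e^{-\bx_i^\top\bg}]=e^{\norm{\bx_i}^2/2}\leq\sqrt{e}$, so Markov's inequality and \eqref{eq:loss} give
\[
\Pr_{\bg}\big(\bx_i^\top(\theta\bw+\bg)\leq0\big)~\leq~\sqrt{e}\,\min\big\{1,e^{-\bx_i^\top\bw}\big\}^{\theta}~\leq~2\sqrt{e}\;\ell(\bx_i^\top\bw)^\theta~.
\]
Summing over $i$ and using the concavity of $s\mapsto s^\theta$, we get $\E_{\bg}[N(\theta\bw+\bg)]\leq2\sqrt{e}\,m\,\hat{L}(\bw)^\theta$. Substitute both bounds into \eqref{eq:shift}, multiply by $4/m$, and note that $8\sqrt{e}<14$.
\end{proof}

The second lemma bounds the norm and the empirical risk in one computation.

\begin{lemma}\label{lem:flow}
If $\gamma^2T>1$, then $\norm{\bw(T)}\leq2R_T$ and $\hat{L}(\bw(T))\leq R_T^2/T$.
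\end{lemma}
\begin{proof}
By convexity and \eqref{eq:u},
\[
\frac{d}{dt}\norm{\bw(t)-\bu}^2~=~2\nabla\hat{L}(\bw(t))^\top(\bu-\bw(t))~\leq~\frac{2}{\gamma^2T}-2\hat{L}(\bw(t))~.
\]
Integrating gives
\[
\norm{\bw(T)-\bu}^2+2\int_0^T\hat{L}(\bw(t))\,dt~\leq~\norm{\bu}^2+\frac{2}{\gamma^2}~\leq~R_T^2~.
\]
The norm bound follows because $\norm{\bu}\leq R_T$. The risk bound follows because $\hat{L}(\bw(t))$ has derivative $-\norm{\nabla\hat{L}(\bw(t))}^2$, and so is nonincreasing.
\end{proof}

\begin{proof}[Proof of \thmref{thm:flow}]
Choose $\theta\in(0,1]$ with $(\gamma^2T)^\theta=\gamma^2n$, and write $\lambda=\log(\gamma^2T)$. Then $\gamma R_T=2+\lambda$ and $\gamma R_n=2+\theta\lambda$. Bernoulli's inequality gives $(2+\lambda)^\theta\leq1+\theta(1+\lambda)\leq2+\theta\lambda$. Hence
\begin{equation}\label{eq:rescale}
\theta R_T\leq R_n\qquad\text{and}\qquad
\left(\frac{R_T^2}{T}\right)^{\theta}=\frac{(2+\lambda)^{2\theta}}{\gamma^2n}\leq\frac{R_n^2}{n}~.
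\end{equation}
The two lemmas now yield
\[
\err(\bw(T))~\leq~\frac{14R_n^2}{n}+\frac{8R_n^2+4\log Z}{m}~\leq~\frac{22R_n^2}{n}+\frac{4\log Z}{m}~.
\]
By Markov's inequality, $Z\leq1/\delta$ with probability at least $1-\delta$, and this event does not depend on $T$.
\end{proof}

\section{Gradient Descent and Stochastic Gradient Descent}\label{sec:gdsgd}

The dynamics entered the proof above only through \lemref{lem:flow}, so it is enough to prove a discrete version of that lemma. As in \citet{shamir2021}, we take the logistic loss and step size $1$. Both methods have the form
\[
\bw_1=\mathbf{0}~,\qquad\bw_{t+1}=\bw_t-\nabla f_t(\bw_t)~.
\]
Gradient descent uses $f_t=\hat{L}$ and returns $\bw_T$.\footnote{All our statements and proofs for gradient descent apply equally to $\bw_{T+1}$, so it does not matter whether the iterates are numbered from $0$ or from $1$.} SGD uses $f_t(\bw)=\ell(\bx_{i_t}^\top\bw)$, with independent uniform indices $i_t\in\{1,\ldots,m\}$, and returns $\bv_T:=\frac1T\sum_{t=1}^T\bw_t$. We write $\E_{I}$ for the expectation over these indices, with the sample fixed.

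\begin{lemma}\label{lem:discrete}
Let $\gamma^2T>1$. Gradient descent satisfies $\norm{\bw_T}\leq2R_T$ and $\hat{L}(\bw_T)\leq R_T^2/T$. SGD satisfies $\norm{\bv_T}\leq2R_T$ and $\E_I[\hat{L}(\bv_T)]\leq R_T^2/T$.
\end{lemma}
\begin{proof}
Since $(\ell')^2\leq\ell$, the inequality $\norm{\nabla f}^2\leq f$ holds for the loss $f$ of a single example. By convexity of $\norm{\cdot}^2$, it also holds for $f=\hat{L}$. Together with the convexity of $f_t$ and \eqref{eq:u}, this gives
\[
\norm{\bw_{t+1}-\bu}^2-\norm{\bw_t-\bu}^2
~=~2\nabla f_t(\bw_t)^\top(\bu-\bw_t)+\norm{\nabla f_t(\bw_t)}^2
~\leq~\frac{2}{\gamma^2T}-f_t(\bw_t)~.
\]
Summing, we get for every $0\leq s\leq T$ that
\[
\norm{\bw_{s+1}-\bu}^2+\sum_{t=1}^{s}f_t(\bw_t)~\leq~\norm{\bu}^2+\frac{2}{\gamma^2}~\leq~R_T^2~.
\]
Thus $\bw_1,\ldots,\bw_{T+1}$ and $\bv_T$ have norm at most $2R_T$, and $\frac1T\sum_{t=1}^Tf_t(\bw_t)\leq R_T^2/T$.

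For gradient descent, Taylor's theorem and $\ell''\leq\frac14$ give $\hat{L}(\bw_{t+1})\leq\hat{L}(\bw_t)-\frac78\norm{\nabla\hat{L}(\bw_t)}^2$, so the final risk is at most this average. For SGD, $i_t$ is independent of $\bw_t$, so $\E_I[f_t(\bw_t)]=\E_I[\hat{L}(\bw_t)]$, and the claim follows from the convexity of $\hat{L}$.
\end{proof}

\subsection{Gradient Descent}

\begin{theorem}\label{thm:gd}
With probability at least $1-\delta$ over the sample, simultaneously for all $T$ with $\gamma^2n>1$, the error $\err(\bw_T)$ of gradient descent is at most the right-hand side of \eqref{eq:main}.
\end{theorem}
\begin{proof}
Use \lemref{lem:discrete} in place of \lemref{lem:flow} in the proof of \thmref{thm:flow}.
\end{proof}

\subsection{Stochastic Gradient Descent}

\begin{theorem}\label{thm:sgd}
With probability at least $1-\delta$ over the sample, simultaneously for all $T$ with $\gamma^2n>1$, the expected error $\E_I[\err(\bv_T)]$ of SGD is at most the right-hand side of \eqref{eq:main}. Averaging over the sample as well, for each such $T$,
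\[
\E[\err(\bv_T)]~\leq~\frac{22\,\big(2+\log(\gamma^2n)\big)^2}{\gamma^2n}~.
\]
\end{theorem}
\begin{proof}
Choose $\theta$ as before. By concavity and \lemref{lem:discrete}, $\E_I[\hat{L}(\bv_T)^\theta]\leq(R_T^2/T)^\theta$. Applying \lemref{lem:key} to $\bv_T$, averaging over the indices and using \eqref{eq:rescale}, we get
\[
\E_I[\err(\bv_T)]~\leq~\frac{22R_n^2}{n}+\frac{4\log Z}{m}~.
\]
The first claim follows from $\Pr(Z>1/\delta)\leq\delta$, and the second from $\E[\log Z]\leq\log\E[Z]\leq0$.
\end{proof}

This proves all three parts of \eqref{eq:rate}. Lemmas~\ref{lem:flow} and~\ref{lem:discrete} also contain the companion statement that the empirical risk is $\tilde{\Ocal}(1/\gamma^2T)$.

\section{Tightness}\label{sec:tightness}

\citet[Theorem 9]{shamir2021} showed that gradient descent can misclassify a fraction of order $1/\gamma^2T$ of its training set. Each such point has loss at least $\log 2$, so the risk bound for gradient descent in \lemref{lem:discrete} is optimal up to logarithmic factors. We keep his idea of a large cluster and a small cluster pulling in nearly opposite directions. Tracking a suitable linear function of the iterates avoids splitting the trajectory into phases, and improves the constant from $26$ to $12$.

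\begin{theorem}\label{thm:lower}
Let $m,T$ be positive integers, $0<\gamma\leq\frac18$, and $k=\big\lfloor\frac{m}{12\max\{1,\gamma^2T\}}\big\rfloor$. There are $m$ unit vectors in $\reals^2$, separable with margin $\gamma$, with the following property. For every step size $\eta\in(0,1]$, gradient descent from the origin on the logistic loss has $\bx_i^\top\bw_T\leq0$ for at least $k$ indices $i$.
\end{theorem}
\begin{proof}
Take $m-k$ copies of $\ba=(\gamma,\sqrt{1-\gamma^2})$ and $k$ copies of $\bb=(\gamma,-\sqrt{1-\gamma^2})$. The vector $(1,0)$ attains margin $\gamma$. Put $\epsilon=k/m$ and $c=-\ba^\top\bb=1-2\gamma^2\in[\frac{31}{32},1]$. The update is
\[
\bw_{t+1}~=~\bw_t+\eta(1-\epsilon)\,|\ell'(\ba^\top\bw_t)|\,\ba+\eta\epsilon\,|\ell'(\bb^\top\bw_t)|\,\bb~.
\]
Since $-1\leq\ell'\leq0$, we have $\ba^\top\bw_{t+1}\geq h(\ba^\top\bw_t)$, where $h(r):=r-\eta(1-\epsilon)\ell'(r)-\eta\epsilon$. The function $h$ is increasing because $\ell''\leq\frac14$, and $h(0)=\eta(1-3\epsilon)/2\geq3\eta/8$. By induction, $\ba^\top\bw_t\geq3\eta/8$ for all $t\geq2$.

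The vector $\bb+c\ba$ is orthogonal to $\ba$, and its inner product with $\bb$ is $1-c^2\leq4\gamma^2$. Each step therefore increases $(\bb+c\ba)^\top\bw_t$ by at most $4\gamma^2\eta\epsilon\leq\eta/(3T)$. For $2\leq t\leq T+1$, it follows that
\[
\bb^\top\bw_t~=~(\bb+c\ba)^\top\bw_t-c\,\ba^\top\bw_t~\leq~\frac{\eta}{3}-\frac{31}{32}\cdot\frac{3\eta}{8}~<~0~.
\]
Finally, $\bb^\top\bw_1=0$.
\end{proof}

\begin{thebibliography}{10}

\bibitem[Catoni(2007)]{catoni2007}
O.~Catoni.
\newblock \emph{PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning}.
\newblock IMS Lecture Notes--Monograph Series 56, 2007.

\bibitem[Ji and Telgarsky(2018)]{ji2018}
Z.~Ji and M.~Telgarsky.
\newblock Risk and parameter convergence of logistic regression.
\newblock arXiv:1803.07300, 2018.

\bibitem[Langford and Shawe-Taylor(2002)]{langford2002}
J.~Langford and J.~Shawe-Taylor.
\newblock PAC-Bayes \& margins.
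\newblock In \emph{Advances in Neural Information Processing Systems}, 2002.

\bibitem[McAllester(2003)]{mcallester2003}
D.~McAllester.
\newblock Simplified PAC-Bayesian margin bounds.
\newblock In \emph{Conference on Learning Theory}, 2003.

\bibitem[Schliserman and Koren(2022)]{schliserman2022}
M.~Schliserman and T.~Koren.
\newblock Stability vs implicit bias of gradient methods on separable data and beyond.
\newblock In \emph{Conference on Learning Theory}, 2022. arXiv:2202.13441.

\bibitem[Schliserman and Koren(2023)]{schliserman2023}
M.~Schliserman and T.~Koren.
\newblock Tight risk bounds for gradient descent on separable data.
\newblock arXiv:2303.01135, 2023.

\bibitem[Shamir(2021)]{shamir2021}
O.~Shamir.
\newblock Gradient methods never overfit on separable data.
\newblock \emph{Journal of Machine Learning Research}, 22(85):1--20, 2021. Theorem numbers refer to arXiv:2007.00028.

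\bibitem[Soudry et~al.(2018)]{soudry2018}
D.~Soudry, E.~Hoffer, M.~S. Nacson, S.~Gunasekar, and N.~Srebro.
\newblock The implicit bias of gradient descent on separable data.
\newblock \emph{Journal of Machine Learning Research}, 19(70):1--57, 2018.

\bibitem[Srebro et~al.(2010)]{srebro2010}
N.~Srebro, K.~Sridharan, and A.~Tewari.
\newblock Smoothness, low noise and fast rates.
\newblock In \emph{Advances in Neural Information Processing Systems}, 2010.

\bibitem[Telgarsky(2022)]{telgarsky2022}
M.~Telgarsky.
\newblock Stochastic linear optimization never overfits with quadratically-bounded losses on general data.
\newblock In \emph{Conference on Learning Theory}, 2022. arXiv:2202.06915.

\end{thebibliography}

\end{document}
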